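# Almost sure turnpike and reachability results for linear-quadratic optimal control problems with stationary Gaussian disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stabilizable and detectable discrete-time linear-quadratic problems driven by a centered stationary Gaussian disturbance that is observed only from time zero on. Strict dissipativity and the turnpike property in probability always hold, yet almost sure convergence to the turnpike can be impossible for every causal control. We give a necessary and sufficient condition for this convergence and determine the optimal value up to a bounded term. For nonsingular innovations, and under a rank condition on the plant, the condition reads $\mathcal I_N=o(N/\log N)$, where $\mathcal I_N$ is the mutual information between the unobserved past and the first $N$ disturbances. Under the same assumptions, the turnpike is reachable at bounded extra cost exactly when $\mathcal I_N$ is bounded, which for scalar disturbances is the strong Szegő condition.

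## I. INTRODUCTION

An optimal control problem (OCP) has the turnpike property if its near-optimal solutions stay close to one distinguished solution at all but a bounded number of times, however long the horizon. In deterministic problems this solution is usually a steady state. The standard proof combines strict dissipativity with the possibility of reaching the steady state at bounded extra cost, see [3].

For linear-quadratic problems with i.i.d. Gaussian disturbances, Schießl, Ou, Faulwasser, Baumann and Grüne [1] replaced the steady state by a stationary process driven by the same noise. From dissipativity they derived a pathwise turnpike property in probability, and they noted that their argument gives no almost sure statement. Their controls see only what has happened since time zero, whereas a stationary process can be thought of as having run forever. With independent disturbances this difference is harmless. With correlated disturbances, the optimal stationary process uses observations that the controller will never have. Can the controller nevertheless join this process path by path, and at what cost?

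We answer this question for every centered stationary Gaussian disturbance, under the usual stabilizability and detectability assumptions. Let $d_k$ be the mean-square loss incurred by forecasting a certain filtered disturbance from $k$ observations instead of the whole past. The optimal value exceeds the stationary cost by $\sum_{k<N}d_k+O(1)$, and the turnpike property in probability always holds (Theorem 1). Almost sure convergence to the turnpike is possible if and only if $d_k\log k\to0$. Otherwise no causal control, linear or not, converges with positive probability (Theorem 3). Theorems 2 and 4 give the exact constants for the smallest achievable asymptotic and accumulated deviations from the stationary control law.

We then express these conditions through the disturbance alone. For nonsingular innovations and under a rank condition, the excess cost is comparable, up to additive constants, to the mutual information between the unobserved past and the optimization horizon (Theorem 5). This ties turnpike theory to the strong Szegő theorem (Theorem 6). The criteria cut across the usual distinction between short and long memory. Fractional noise permits almost sure convergence, while an arbitrarily small, absolutely summable perturbation of the white noise covariances can force unbounded deviations.

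The results of [1] were extended to non-Gaussian i.i.d. noise in [2], and turnpike estimates for systems driven by Brownian motion appear in [5], [6], [7]. Stationary environments and random coefficients are treated in [8], [9], with the driving history available to the controller. The obstruction studied here does not arise in these settings. The form of the optimal control under correlated noise is known [10], [11], and our storage function adapts that of [1]. Mean-square errors of finite-past predictors are a classical subject [12]–[16], and their accumulation is the predictive information of [17]. Theorem 4 is in the spirit of Rissanen's lower bounds for parametric prediction [18]. To our knowledge, the almost sure criterion, the lower bounds over all causal controls, and the comparison of control cost with mutual information are new.

Section II fixes the problem and the turnpike notions. Section III constructs the stationary pair and proves dissipativity. The almost sure results are in Section IV and the spectral criteria in Section V. Section VI works out an example, and Section VII concludes.

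## II. SETTING AND PRELIMINARIES

We first state the problem and then specify the properties to be characterized.

### A. Problem formulation

Let $W(k)$, $k\in\mathbb Z$, be a centered stationary Gaussian sequence in $\mathbb R^m$ with known law, and let $X_0$ be square integrable and independent of $W$. Consider
$$X(k+1)=AX(k)+BU(k)+GW(k),\qquad X(0)=X_0, \tag{1}$$
with $X(k)\in\mathbb R^n$ and $U(k)\in\mathbb R^l$. We use the two filtrations
$$\mathcal F_k=\sigma(X_0,W(0),\dots,W(k-1)),\qquad \mathcal F^s_k=\sigma(X_0,\,W(j):-\infty<j<k).$$
A control is *admissible* if each $U(k)$ is square integrable and $\mathcal F_k$-measurable. If $G$ has full column rank, then $\mathcal F_k=\sigma(X(0),\dots,X(k))$, as in [1].

Throughout, $Q\ge0$, $R>0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable. With $\ell(X,U)=\mathbb E[\|X\|_Q^2+\|U\|_R^2]$, the OCP is
$$V_N=\inf_{U\text{ admissible}}J_N(U),\qquad J_N(U)=\sum_{k=0}^{N-1}\ell(X(k),U(k)). \tag{2}$$
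An admissible control is *$\delta$-optimal* if $J_N(U)\le V_N+\delta$.

Let $P\ge0$ be the stabilizing solution of the algebraic Riccati equation, and put $\widetilde R=R+B^TPB$, $K=-\widetilde R^{-1}B^TPA$ and $A_K=A+BK$. Then
$$P=Q+A^TPA_K,\qquad RK+B^TPA_K=0, \tag{3}$$
$$\|x\|_Q^2+\|u\|_R^2=\|u-Kx\|_{\widetilde R}^2+\|x\|_P^2-\|Ax+Bu\|_P^2. \tag{4}$$
Fix $r\in(0,1)$ with $\|A_K^j\|\le Cr^j$. Here and below, $C$ denotes constants that may depend on the matrices and on the laws of $W$ and $X_0$, but not on time, horizon, $\delta$ or control. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

### B. Dissipativity and turnpike notions

By [4, Lemmas 4.1 and 5.4], see also [1, Lemma 6], there are a matrix $S>0$ and a number $c>0$ such that
$$\|x\|_Q^2+\|u\|_R^2+\|x\|_S^2-\|Ax+Bu\|_S^2\ge c\|(x,u)\|^2 \tag{5}$$
for all $x,u$. This is strict dissipativity of the deterministic problem.

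Now let $(X^s,U^s)$ be a square integrable solution of the recursion in (1) that is jointly stationary with $W$, and let $\ell^s$ be its stage cost. For an admissible control write
$$\widetilde X=X-X^s,\qquad \widetilde U=U-U^s,\qquad \rho_U(k)=\|(\widetilde X(k),\widetilde U(k))\|^2 .$$
The random number of exceptional times is $\mathcal E_\varepsilon(N,U)=\#\{0\le k<N:\rho_U(k)\ge\varepsilon\}$.

**Definition 1.** The OCP has the *turnpike property in probability* if for all $\delta,\varepsilon,\eta>0$ there is $M$ such that, for all $N$ and all $\delta$-optimal $U$,
$$\#\{0\le k<N:\mathbb P(\rho_U(k)\ge\varepsilon)>\eta\}\le M.$$
It has the *sample-path turnpike property* if, with the same quantifiers,
$$\mathbb P(\mathcal E_\varepsilon(N,U)>M)\le\eta.$$
The pair $(X^s,U^s)$ is *cheaply reachable* if $\sup_N(V_N-N\ell^s)<\infty$.

The first notion is of the type proved in [1, Theorem 3]. The second concerns the count along a single path, which is the quantity reported in [1, Table I].

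## III. STATIONARY SOLUTIONS AND DISSIPATIVITY

With correlated disturbances, the feedback $K$ has to be supplemented by a forecast, cf. [10], [11]. Define
$$\zeta(k)=\sum_{j\ge0}(A_K^T)^jPG\,W(k+j),\qquad \xi(k)=\widetilde R^{-1/2}B^T\zeta(k),$$
and consider the control laws
$$U^*(k)=KX^*(k)-\widetilde R^{-1/2}\,\mathbb E[\xi(k)\mid\mathcal F_k],\qquad U^s(k)=KX^s(k)-\widetilde R^{-1/2}\,\mathbb E[\xi(k)\mid\mathcal F^s_k]. \tag{6}$$
The first is started at $X^*(0)=X_0$ and is admissible. For the second we take the solution
$$X^s(k)=\sum_{j<k}A_K^{k-1-j}\big(GW(j)-B\widetilde R^{-1/2}\,\mathbb E[\xi(j)\mid\mathcal F_j^s]\big).$$
Since $X_0$ is independent of $W$, the conditional expectations in (6) are linear predictors based on $W$. Hence $(X^s,U^s)$ is jointly stationary with $W$, and Definition 1 will always refer to this pair. Both pairs are bounded in $L^2$. For white noise they reduce to the pairs of [1].

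The OCP is strictly dissipative at each of them.

**Lemma 1.** Let $(X^\circ,U^\circ,\mathcal H)$ be $(X^*,U^*,\mathcal F)$ or $(X^s,U^s,\mathcal F^s)$, and set $p(k)=PX^\circ(k)+A_K^T\mathbb E[\zeta(k)\mid\mathcal H_k]$. For admissible $U$, the differences $x=X-X^\circ$ and $u=U-U^\circ$ satisfy
$$\begin{aligned}\ell(X(k),U(k))-\ell(X^\circ(k),U^\circ(k))={}&\ell(x(k),u(k))\\&+2\mathbb E[p(k)^Tx(k)-p(k+1)^Tx(k+1)].\end{aligned} \tag{7}$$
The function $\lambda(k,X)=\mathbb E[\|X-X^\circ(k)\|_S^2-2p(k)^T(X-X^\circ(k))]$ is uniformly bounded from below, and
$$\begin{aligned}&\ell(X(k),U(k))-\ell(X^\circ(k),U^\circ(k))\\&\qquad+\lambda(k,X(k))-\lambda(k+1,X(k+1))\ge c\,\mathbb E\|(x(k),u(k))\|^2 .\end{aligned} \tag{8}$$

*Proof.* Put $\hat\zeta=\mathbb E[\zeta(k)\mid\mathcal H_k]$. From $\zeta(k)=PGW(k)+A_K^T\zeta(k+1)$ we obtain
$$\pi:=\mathbb E[p(k+1)\mid\mathcal H_k]=PA_KX^\circ(k)+(I-PB\widetilde R^{-1}B^T)\hat\zeta .$$
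By (3), this gives $RU^\circ(k)=-B^T\pi$ and $QX^\circ(k)=p(k)-A^T\pi$. The vector $x(k+1)=Ax(k)+Bu(k)$ is $\mathcal H_k$-measurable, so
$$\mathbb E[x(k)^TQX^\circ(k)+u(k)^TRU^\circ(k)]=\mathbb E[p(k)^Tx(k)-p(k+1)^Tx(k+1)].$$
Expanding the stage cost yields (7), and (8) follows from (5). Finally, $\lambda(k,X)\ge-\mathbb E\|p(k)\|^2_{S^{-1}}\ge-C$. ∎

The two laws in (6) differ through the forecast gap
$$Z(k)=\mathbb E[\xi(k)\mid\mathcal F_k^s]-\mathbb E[\xi(k)\mid\mathcal F_k].$$
We set
$$\Delta_k=\operatorname{Cov}Z(k),\qquad d_k=\operatorname{tr}\Delta_k,\qquad D_N=\sum_{k=0}^{N-1}d_k .$$
The deviation of an admissible control from the stationary control law is measured by
$$Y(k)=\widetilde R^{1/2}\big(\widetilde U(k)-K\widetilde X(k)\big).$$

**Lemma 2.** The vector $Z(k)$ is centered Gaussian and independent of $\mathcal F_k$, and $\Delta_k$ decreases to $0$ in the semidefinite order. For every admissible control, $Y(k)=Z(k)+v(k)$ with $v(k)$ measurable with respect to $\mathcal F_k$, and $v=0$ for $U^*$. Moreover, along every path,
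$$\|Y(k)\|^2\le C\rho_U(k),\qquad \rho_U(k)\le C\Big(r^k\|\widetilde X(0)\|^2+\sum_{j=0}^kr^{k-j}\|Y(j)\|^2\Big). \tag{9}$$

*Proof.* The vector $Z(k)$ is linear in $W$ and uncorrelated with $W(0),\dots,W(k-1)$, which gives the first assertion. By stationarity it has the law of
$$\mathbb E[\xi(0)\mid W(j),\,j<0]-\mathbb E[\xi(0)\mid W(-k),\dots,W(-1)].$$
Orthogonality of martingale increments and martingale convergence give $\Delta_k\downarrow0$. By (6), the decomposition of $Y$ holds with $v(k)=\widetilde R^{1/2}(U(k)-KX(k))+\mathbb E[\xi(k)\mid\mathcal F_k]$. The first bound in (9) is immediate. The second follows from $\widetilde X(k+1)=A_K\widetilde X(k)+B\widetilde R^{-1/2}Y(k)$ and the Cauchy–Schwarz inequality. ∎

These lemmas determine the optimal value up to a bounded term.

**Theorem 1.** For all $N$,
$$|V_N-N\ell^s-D_N|\le C. \tag{10}$$
Every $\delta$-optimal control satisfies
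$$\sum_{k=0}^{N-1}\mathbb E\|(X(k)-X^*(k),U(k)-U^*(k))\|^2\le C(1+\delta), \tag{11}$$
and the OCP has the turnpike property in probability.

*Proof.* Sum (8) for $(X^*,U^*)$ and use $\lambda(0,X_0)=0$. This gives
$$J_N(U)-J_N(U^*)\ge c\sum_{k<N}\mathbb E\|(X(k)-X^*(k),U(k)-U^*(k))\|^2-C .$$
Hence $J_N(U^*)-C\le V_N\le J_N(U^*)$, and (11) follows.

Next, sum (7) for $(X^s,U^s)$ with $U=U^*$ and apply (4). We find that $J_N(U^*)-N\ell^s$ equals $\sum_{k<N}\mathbb E\|Z(k)\|^2=D_N$ plus terms at times $0$ and $N$. These terms are bounded because $X^*$, $X^s$ and $p$ are bounded in $L^2$. This proves (10).

By (9) and $d_k\to0$ we have $\mathbb E\rho_{U^*}(k)\to0$. Together with (11) and
$$\rho_U(k)\le2\rho_{U^*}(k)+2\|(X(k)-X^*(k),U(k)-U^*(k))\|^2, \tag{12}$$
this bounds the number of $k<N$ with $\mathbb E\rho_U(k)>\varepsilon\eta$, uniformly in $N$ and in the $\delta$-optimal control. Markov's inequality completes the proof. ∎

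**Remark 1.** The turnpike theorems of [1] assume $J_N(U)\le N\ell^s+\delta$. By (10), such controls are $(\delta+C)$-optimal, and if $D_N\to\infty$ there are none for large $N$. This is why we compare with $V_N$. Note also that $(X^*,U^*)$ cannot approach, in probability, any other pair that is jointly stationary with $W$. The difference between such a pair and $(X^s,U^s)$ would have a time-independent law and tend to zero in probability.

## IV. ALMOST SURE TURNPIKE BEHAVIOR

By Lemma 2, a control cannot compensate $Z(k)$ at any single time. A pathwise statement needs more, since the $Z(k)$ are dependent and $v(k)$ may be any nonlinear function of the observations. We control this dependence in a series of lemmas. Write $\Delta_{kj}=\mathbb E[Z(k)Z(j)^T]$.

**Lemma 3.** There is $b>0$ such that
$$\sum_{j\ge0}\Delta_{kj}\Delta_{kj}^T\le b\,\Delta_k\qquad\text{for all }k\ge0. \tag{13}$$

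*Proof.* Let $\mathcal H$ be $\mathcal F$ or $\mathcal F^s$. For $k\ge0$ we have in $L^2$
$$\xi(k)-\mathbb E[\xi(k)\mid\mathcal H_k]=\sum_{i\ge0}\xi_i(k),\qquad \xi_i(k)=\mathbb E[\xi(k)\mid\mathcal H_{k+i+1}]-\mathbb E[\xi(k)\mid\mathcal H_{k+i}]. \tag{14}$$
The first $i$ terms of the series defining $\xi(k)$ are $\mathcal H_{k+i}$-measurable. Hence $\|\xi_i(k)\|_{L^2}\le Cr^i$. For fixed $i$, the $\xi_i(k)$ are martingale differences in $k$, so for deterministic vectors $a_k$,
$$\Big\|\sum_{k<N}a_k^T\xi_i(k)\Big\|_{L^2}\le Cr^i\Big(\sum_{k<N}\|a_k\|^2\Big)^{1/2}.$$
Now $Z(k)$ is the difference of the left sides of (14) for the two filtrations. Summing over $i$ therefore shows that $\mathbf\Delta=(\Delta_{kj})_{k,j<N}$ satisfies $0\le\mathbf\Delta\le bI$, with $b$ independent of $N$. Thus $\mathbf\Delta^2\le b\mathbf\Delta$. Taking the $k$-th diagonal block and letting $N\to\infty$ gives (13). ∎

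We would like to condition on earlier values of $Z$, but these may determine $Z(k)$ completely. We therefore blur them. On an extension of the probability space, let $\gamma(k)$ be i.i.d. $\mathcal N(0,I_l)$ and independent of $(X_0,W)$. For $\tau>0$ put
$$\hat Z(k)=Z(k)+\tau\gamma(k),\qquad \hat Y(k)=Y(k)+\tau\gamma(k).$$

**Lemma 4.** Let $\mathcal T\subset\mathbb N_0$ be deterministic, and let $\mathcal K_k=\mathcal F_k\vee\sigma(\hat Z(j):j\in\mathcal T,\,j<k)$. For every admissible control, the vectors $\hat Y(j)$ with $j\in\mathcal T$, $j<k$, are $\mathcal K_k$-measurable. Given $\mathcal K_k$, the vector $\hat Y(k)$ is Gaussian with covariance at least
$$\tau^2I+\Delta_k-\tau^{-2}\sum_{j\in\mathcal T,\,j<k}\Delta_{kj}\Delta_{kj}^T. \tag{15}$$

*Proof.* The first claim follows from $\hat Y(j)=\hat Z(j)+v(j)$. Stack the vectors $\hat Z(j)-\mathbb E[\hat Z(j)\mid\mathcal F_k]$, $j\in\mathcal T$, $j<k$, into a vector $O$. Then $\mathcal K_k=\mathcal F_k\vee\sigma(O)$, and $(Z(k),O)$ is Gaussian and independent of $\mathcal F_k$. The matrix $F=\mathbb E[Z(k)O^T]$ has the blocks $\Delta_{kj}$, and $\operatorname{Cov}O\ge\tau^2I$. Given $\mathcal K_k$, the vector $Z(k)$ is therefore Gaussian with covariance
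$$\Delta_k-F(\operatorname{Cov}O)^{-1}F^T\ge\Delta_k-\tau^{-2}FF^T.$$
Adding $v(k)$ changes only the conditional mean, and adding $\tau\gamma(k)$ adds $\tau^2I$ to the covariance. ∎

We define the *width* of the turnpike by
$$w=2\limsup_{k\to\infty}\|\Delta_k\|\log k\in[0,\infty].$$
Below this level, every control has many exceptional times.

**Lemma 5.** Let $0<\varepsilon<w$ and $0<\kappa<1-\varepsilon/w$, where $\varepsilon/\infty=0$. Then
$$\limsup_{N\to\infty}\ \inf_{U\text{ admissible}}\mathbb P\big(\#\{k<N:\|Y(k)\|^2\ge\varepsilon\}\ge N^\kappa\big)=1 .$$

*Proof.* Choose $\varepsilon<\varepsilon_1<w_1<w_2<w$ with $\kappa<1-\varepsilon_1/w_1$. We let $N\to\infty$ through the infinitely many integers for which $\|\Delta_N\|\ge w_2/(2L)$, where $L=\log N$. By monotonicity, there is a unit vector $e$, depending on $N$, such that $e^T\Delta_ke\ge w_2/(2L)$ for all $k<N$.

Construct $\mathcal T$ by going through $k=0,\dots,N-1$ and accepting $k$ if
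$$\sum_{j\in\mathcal T,\,j<k}\|\Delta_{kj}\|_F^2\le L^{-4}.$$
Summing over the rejected indices and using the trace of (13), we get $(N-|\mathcal T|)L^{-4}\le|\mathcal T|\,b\,d_0$. Hence $|\mathcal T|\ge N/(1+bd_0L^4)$.

Apply Lemma 4 with $\tau=1/L$. For $k\in\mathcal T$ and large $N$, the conditional variance of $e^T\hat Y(k)$ is at least $w_2/(2L)-L^{-2}\ge w_1/(2L)$. Whatever the conditional mean is, it follows that
$$\mathbb P\big(|e^T\hat Y(k)|^2\ge\varepsilon_1\mid\mathcal K_k\big)\ge q:=\mathbb P\big(\mathcal N(0,1)\ge\sqrt{2L\varepsilon_1/w_1}\big)=N^{-\varepsilon_1/w_1+o(1)} .$$
Let $H$ count the $k\in\mathcal T$ for which this event occurs. Successive conditioning gives $\mathbb E\exp(-H)\le(1-q/2)^{|\mathcal T|}$, and so
$$\mathbb P(H<N^\kappa)\le\exp(N^\kappa-q|\mathcal T|/2)\to0 .$$
Finally, with $a=\sqrt{\varepsilon_1}-\sqrt\varepsilon$,
$$\mathbb P\big(\max_{k<N}\tau|e^T\gamma(k)|>a\big)\le2N\exp(-a^2L^2/2)\to0.$$
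Outside this last event, each index counted by $H$ satisfies $\|Y(k)\|^2\ge\varepsilon$. Neither bound depends on the control. ∎

**Theorem 2.** Every admissible control satisfies
$$\limsup_{k\to\infty}\|\widetilde U(k)-K\widetilde X(k)\|_{\widetilde R}^2\ge w\quad\text{almost surely},$$
and equality holds almost surely for $U^*$.

*Proof.* The quantity in question is $\|Y(k)\|^2$. For $0<\varepsilon<w$, Lemma 5 shows that almost surely $\|Y(k)\|^2\ge\varepsilon$ infinitely often. This gives the lower bound.

For $U^*$ we have $Y=Z$. Suppose $w<w_1<\varepsilon$. For large $k$,
$$\mathbb P(\|Z(k)\|^2\ge\varepsilon)\le\mathbb P\big(\chi_l^2\ge2(\varepsilon/w_1)\log k\big)=k^{-\varepsilon/w_1+o(1)}.$$
This is summable, and the Borel–Cantelli lemma gives the upper bound. ∎

We can now characterize the turnpike behavior of single paths.

**Theorem 3.** The following are equivalent.

(a) $d_k\log k\to0$.

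(b) $\rho_{U^*}(k)\to0$ almost surely.

(c) Some admissible control satisfies $\rho_U(k)\to0$ with positive probability.

(d) The OCP has the sample-path turnpike property.

If they fail, there are $\varepsilon,\kappa>0$ such that
$$\limsup_{N\to\infty}\ \inf_{U\text{ admissible}}\mathbb P(\mathcal E_\varepsilon(N,U)\ge N^\kappa)=1. \tag{16}$$
If $w=\infty$, then $\rho_U$ is almost surely unbounded for every admissible control.

*Proof.* Since $\|\Delta_k\|\le d_k\le l\|\Delta_k\|$, condition (a) means $w=0$. Theorem 2 and (9) give (a)⇒(b), (c)⇒(a) and the last assertion. The implication (b)⇒(c) is trivial. By (12),
$$\mathcal E_\varepsilon(N,U)\le\#\{k\ge0:\rho_{U^*}(k)\ge\varepsilon/4\}+\frac4\varepsilon\sum_{k<N}\|(X(k)-X^*(k),U(k)-U^*(k))\|^2 .$$
Under (b), the first term is almost surely finite and does not depend on $N$ or $U$. For $\delta$-optimal controls, the second has bounded expectation by (11). This proves (b)⇒(d). If $w>0$, then Lemma 5 and (9) give (16), which excludes (d). ∎

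The same method identifies $D_N$ as the least deviation that is accumulated along almost every path.

**Theorem 4.** If $D_N\to\infty$, then every admissible control satisfies
$$\liminf_{N\to\infty}\frac1{D_N}\sum_{k=0}^{N-1}\|\widetilde U(k)-K\widetilde X(k)\|_{\widetilde R}^2\ge1\quad\text{almost surely}, \tag{17}$$
and for $U^*$ the quotient tends to $1$ almost surely. Consequently, the following are equivalent.

(a) $\sum_kd_k<\infty$.

(b) $\sum_k\rho_{U^*}(k)<\infty$ almost surely.

(c) Some admissible control satisfies $\sum_k\rho_U(k)<\infty$ with positive probability.

(d) The stationary pair is cheaply reachable.

*Proof.* Assume $D_N\to\infty$ and put $\Theta_N=\sum_{k<N}\|Y(k)\|^2$. Fix $0<a<q<1$, choose $\tau$ with $1-b/\tau^2=q$, and let $\theta=1/(1+\tau^2)$. By Lemmas 3 and 4 with $\mathcal T=\mathbb N_0$, the conditional covariance of $\hat Y(k)$ is at least $\tau^2I+q\Delta_k$.

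A vector $O\sim\mathcal N(y,F)$ satisfies
$$\mathbb E\exp(-\tfrac12\|O\|^2)=\det(I+F)^{-1/2}\exp\big(-\tfrac12y^T(I+F)^{-1}y\big).$$
We use this formula once to integrate out $\gamma$, and once under successive conditioning on $\mathcal K_k$. This gives
$$\theta^{Nl/2}\,\mathbb E\exp(-\tfrac\theta2\Theta_N)=\mathbb E\exp\Big(-\tfrac12\sum_{k<N}\|\hat Y(k)\|^2\Big)\le\prod_{k<N}\det(\theta^{-1}I+q\Delta_k)^{-1/2}.$$
Since $\Delta_k\to0$ and $D_N\to\infty$, it follows that
$$\mathbb E\exp(-\tfrac\theta2\Theta_N)\le\prod_{k<N}\det(I+\theta q\Delta_k)^{-1/2}=\exp\big(-\tfrac\theta2(q+o(1))D_N\big).$$
By Markov's inequality, $\mathbb P(\Theta_N\le aD_N)\le\exp(-\tfrac\theta2(q-a+o(1))D_N)$.

Let $N_i$ be the first $N$ with $D_N\ge i^2$. Then $D_{N_i}\le i^2+d_0$, so $D_{N_{i+1}}/D_{N_i}\to1$. The Borel–Cantelli lemma along $N_i$, together with the monotonicity of $\Theta_N$ and $D_N$, yields $\liminf\Theta_N/D_N\ge a$. Letting $a\uparrow1$ proves (17).

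For $U^*$ we have $\mathbb E\Theta_N=D_N$. Since $Z$ is Gaussian, (13) gives
$$\operatorname{Var}\Theta_N=2\sum_{k,j<N}\|\Delta_{kj}\|_F^2\le2bD_N.$$
Chebyshev's inequality and the same subsequence argument show that $\Theta_N/D_N\to1$ almost surely.

Finally, (a)⇔(d) follows from (10), (a)⇒(b) from (9), and (c)⇒(a) from (17) and (9). The implication (b)⇒(c) is trivial. ∎

## V. MUTUAL INFORMATION AND SPECTRAL CRITERIA

The sequence $d_k$ depends on both the plant and the disturbance. We now separate the two. Let
$$\Sigma_k=\operatorname{Cov}(W(k)\mid\mathcal F_k),\qquad \Sigma=\operatorname{Cov}(W(k)\mid\mathcal F_k^s),$$
so that $\Sigma_k\downarrow\Sigma$. *In this section we assume $\Sigma>0$.* Let $T_N$ be the covariance matrix of $(W(0),\dots,W(N-1))$. The mutual information between this vector and $(W(j))_{j<0}$ is
$$\mathcal I_N=\frac12\sum_{k=0}^{N-1}\log\frac{\det\Sigma_k}{\det\Sigma}=\frac12\big(\log\det T_N-N\log\det\Sigma\big).$$

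Introduce the normalized innovations
$$\nu(k)=\Sigma_k^{-1/2}(W(k)-\mathbb E[W(k)\mid\mathcal F_k]),\qquad \nu^s(k)=\Sigma^{-1/2}(W(k)-\mathbb E[W(k)\mid\mathcal F_k^s]).$$
Put $h_i=\mathbb E[\xi(0)\nu^s(i)^T]$. In terms of the Wold coefficients $\psi_j=\mathbb E[W(j)\nu^s(0)^T]$, the definition of $\xi$ gives
$$h(z):=\sum_{i\ge0}h_iz^i=\widetilde R^{-1/2}B^T(I-zA_K^T)^{-1}\sum_{j\ge0}(A_K^T)^jPG\psi_j . \tag{18}$$
Let $h_-$ and $h_+$ be the smallest and largest eigenvalue of $h(z)^*h(z)$ over $|z|=1$.

Both $D_N$ and $\mathcal I_N$ can be computed by revealing the past one observation at a time. Let $\Lambda_k=\operatorname{Cov}(W(-1)\mid\mathcal F_k)$. These matrices decrease, and $\det\Lambda_k=\det T_{k+1}/\det T_k=\det\Sigma_k\ge\det\Sigma$. Hence they have a positive definite limit. Define
$$\mu(k)=\Lambda_k^{-1/2}(W(-1)-\mathbb E[W(-1)\mid\mathcal F_k]),\qquad \alpha_k=\mathbb E[\nu(k)\mu(k)^T],\qquad \beta_k=\mathbb E[\xi(k)\mu(k)^T].$$
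For $m=1$, $\alpha_k$ is the partial autocorrelation of $W$ at lag $k+1$.

**Lemma 6.** With $\omega_k=\min\{k+1,N\}$,
$$D_N=\sum_{k\ge0}\omega_k\|\beta_k\|_F^2,\qquad 2\mathcal I_N=-\sum_{k\ge0}\omega_k\log\det(I-\alpha_k\alpha_k^T). \tag{19}$$
Moreover,
$$\beta_k=\sum_{i\ge0}h_{k,i}\,\alpha_{k+i}\,\Lambda_{k+i}^{1/2}\Lambda_k^{-1/2}, \tag{20}$$
where $\|h_{k,i}\|_F\le Cr^i$ and $h_{k,i}\to h_i$ as $k\to\infty$.

*Proof.* Adding $W(-1)$ to $\mathcal F_k$ lengthens the observation window from $k$ to $k+1$. Gaussian regression on $\mu(k)$ and stationarity give
$$\Delta_k-\Delta_{k+1}=\beta_k\beta_k^T,\qquad \Sigma_{k+1}=\Sigma_k^{1/2}(I-\alpha_k\alpha_k^T)\Sigma_k^{1/2}.$$
Taking traces and log-determinants, respectively, and summing twice yields (19).

For $\mathcal H=\mathcal F$, the terms in (14) are $\xi_i(k)=h_{k,i}\nu(k+i)$ with $h_{k,i}=\mathbb E[\xi(k)\nu(k+i)^T]$. Thus $\|h_{k,i}\|_F\le Cr^i$. Since $\nu(k)-\nu^s(k)\to0$ in $L^2$, we have $h_{k,i}\to h_i$. As $\nu(k+i)$ is independent of $\mathcal F_{k+i}$,
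$$\mathbb E[\nu(k+i)\mu(k)^T]=\mathbb E[\nu(k+i)W(-1)^T]\Lambda_k^{-1/2}=\alpha_{k+i}\Lambda_{k+i}^{1/2}\Lambda_k^{-1/2}.$$
Multiplying (14) by $\mu(k)^T$ and taking expectations gives (20). ∎

This leads to the comparison of excess cost and information.

**Theorem 5.** Let $\Sigma>0$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N$,
$$(2h_--\varepsilon)\mathcal I_N-C_\varepsilon\le V_N-N\ell^s\le(2h_++\varepsilon)\mathcal I_N+C_\varepsilon .$$
The same bounds hold for $D_N$.

*Proof.* By (10) it suffices to treat $D_N$. Put $\bar\alpha_k=\sqrt{\omega_k}\,\alpha_k$ and $\bar\beta_k=\sqrt{\omega_k}\,\beta_k$, and let $\|\cdot\|_2$ be the $\ell^2$ norm built on $\|\cdot\|_F$. We have $\|\alpha_k\|<1$ and $\alpha_k\to0$, because $\Sigma_k\downarrow\Sigma>0$. Hence (19) implies
$$D_N=\|\bar\beta\|_2^2,\qquad \|\bar\alpha\|_2^2\le2\mathcal I_N\le(1+\varepsilon)\|\bar\alpha\|_2^2+C_\varepsilon . \tag{21}$$

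For every $N$ we have $(k+1)/(k+i+1)\le\omega_k/\omega_{k+i}\le1$. Together with (20) and the convergence of $\Lambda_k$, this gives
$$\Big\|\bar\beta_k-\sum_{i\ge0}h_i\bar\alpha_{k+i}\Big\|_F\le\sum_{i\ge0}t_{k,i}\|\bar\alpha_{k+i}\|_F,$$
where the numbers $t_{k,i}\le Cr^i$ do not depend on $N$ and tend to $0$ as $k\to\infty$. By dominated convergence there is $k_0$ with $\sum_i\sup_{k\ge k_0}t_{k,i}\le\varepsilon$.

For $k\in\mathbb Z$, let $a_k=\bar\alpha_k$ if $k\ge k_0$ and $a_k=0$ otherwise, and put $y_k=\sum_{i\ge0}h_ia_{k+i}$. Parseval's identity and Young's convolution inequality give
$$\sqrt{h_-}\,\|a\|_2\le\|y\|_2\le\sqrt{h_+}\,\|a\|_2,\qquad \|(\bar\beta_k-y_k)_{k\ge k_0}\|_2\le\varepsilon\|a\|_2 .$$
Since $\|a_j\|_F\le\sqrt{m(j+1)}$ for $j\ge k_0$, we have $\|y_k\|_F\le C_\varepsilon r^{k_0-k}$ for $k<k_0$. The finitely many $\bar\alpha_k$ and $\bar\beta_k$ with $0\le k<k_0$ are also bounded independently of $N$. Therefore
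$$(\sqrt{h_-}-\varepsilon)\|\bar\alpha\|_2-C_\varepsilon\le\|\bar\beta\|_2\le(\sqrt{h_+}+\varepsilon)\|\bar\alpha\|_2+C_\varepsilon .$$
The claim follows from (21) and $(s+t)^2\le(1+\varepsilon)s^2+(1+\varepsilon^{-1})t^2$, after renaming $\varepsilon$. ∎

We use the following sharp form of the strong Szegő theorem, due to Ibragimov and to Golinskii and Ibragimov, see [14, Chapter 6]. For $m=1$ and $\Sigma>0$, the sequence $\det T_N/\Sigma^N$ is bounded if and only if the spectral measure of $W$ is absolutely continuous and its density $f$ satisfies
$$\sum_{j\ge1}j\,\big|\widehat{\log f}(j)\big|^2<\infty , \tag{22}$$
where the hat denotes Fourier coefficients. We write $\Gamma(j)=\mathbb E[W(j)W(0)^T]$ and take spectral densities with respect to normalized Lebesgue measure.

**Theorem 6.** Let $\Sigma>0$, and assume the rank condition $h_->0$.

(i) The sample-path turnpike property holds if and only if $\mathcal I_N=o(N/\log N)$.

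(ii) The stationary pair is cheaply reachable if and only if $\sup_N\mathcal I_N<\infty$. For $m=1$, this holds if and only if the spectral measure is absolutely continuous and satisfies (22).

(iii) Suppose the spectral measure is absolutely continuous, with density $c_1I\le f\le c_2I$ for some $c_1,c_2>0$. Then the conditions in (i) and (ii) are equivalent, respectively, to
$$\log k\sum_{j>k}\|\Gamma(j)\|_F^2\to0\qquad\text{and}\qquad\sum_{j\ge1}j\|\Gamma(j)\|_F^2<\infty .$$

If $h_-=0$, the conditions on the disturbance remain sufficient.

*Proof.* For a nonincreasing sequence $s_k\ge0$, we have $s_k\log k\to0$ if and only if $\sum_{k<N}s_k=o(N/\log N)$. This follows from $Ns_N\le\sum_{k<N}s_k$ and $\sum_{2\le k<N}1/\log k\sim N/\log N$. Taking $s_k=d_k$, we obtain (i), (ii) and the last assertion from Theorems 3–5 and the strong Szegő theorem.

For (iii), let $F$ be the cross-covariance of $(W(0),\dots,W(N-1))$ and $(W(-M),\dots,W(-1))$, and put $\Xi=T_N^{-1/2}FT_M^{-1/2}$. All matrices $T_j$ lie between $c_1I$ and $c_2I$. Hence $\|F\|_F/c_2\le\|\Xi\|_F\le\|F\|_F/c_1$, and the Schur complement $T_N-FT_M^{-1}F^T$ is at least $c_1I$. It follows that $I-\Xi\Xi^T\ge(c_1/c_2)I$, and so
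$$\|\Xi\|_F^2\le-\log\det(I-\Xi\Xi^T)\le(c_2/c_1)\|\Xi\|_F^2 .$$
The middle term equals $\sum_{k<N}\log(\det\Sigma_k/\det\Sigma_{k+M})$. Letting $M\to\infty$ gives
$$C^{-1}\mathcal I_N\le\sum_{k<N}\sum_{j>k}\|\Gamma(j)\|_F^2\le C\,\mathcal I_N . \tag{23}$$
Both equivalences follow, the first by taking $s_k=\sum_{j>k}\|\Gamma(j)\|_F^2$. ∎

**Remark 2 (The rank condition).** The condition $h_->0$ says that $h(z)$ has full column rank on the unit circle, so it requires $l\ge m$. It holds whenever $m=1$, $\operatorname{rank}B=n$ and $PG\ne0$. Indeed, $\psi(z)=\sum_j\psi_jz^j$ has no zeros in the open unit disc [13, §3], so the matrix $\psi(A_K^T)$ in (18) is invertible. It also holds, for any $m$, for the plant $A=0$, $B=G=Q=R=I$, where $h=(\Sigma/2)^{1/2}$. Thus, among disturbances with $\Sigma>0$, Theorem 6 identifies exactly those for which *every* plant has the respective property. Theorems 1–4 need neither $h_->0$ nor $\Sigma>0$.

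**Remark 3 (Exact asymptotics).** Let $m=1$ and $\alpha_{k+1}/\alpha_k\to1$. For large $k$ we have $|\alpha_{k+i}/\alpha_k|\le r^{-i/2}$ for all $i$. Dominated convergence in (20) gives $\beta_k/\alpha_k\to h(1)$, and hence
$$d_k=\big(\|h(1)\|^2+o(1)\big)\sum_{j\ge k}\alpha_j^2 . \tag{24}$$
For causal and invertible fractional ARIMA processes [15, Theorem 2.5] and for fractional Gaussian noise [16, Theorem 1.4], with memory parameter $0<|\vartheta|<1/2$, one has $\alpha_k\sim\vartheta/k$. For these disturbances the sample-path turnpike property therefore holds, and
$$V_N=N\ell^s+\big(\vartheta^2\|h(1)\|^2+o(1)\big)\log N. \tag{25}$$

## VI. EXAMPLE

We take the scalar plant of [1], with $A=1.2$, $B=G=Q=1$ and $R=5$. Then $P=1.6+\sqrt{7.56}\approx4.350$, $A_K\approx0.642$, and
$$h(z)=\frac{P\,\psi(A_K)}{\sqrt{5+P}\,(1-A_Kz)},\qquad h(1)^2\approx15.77\,\psi(A_K)^2 .$$
The rank condition holds for every disturbance with $\Sigma>0$. We compare white noise with three kinds of correlated noise.

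*Fractional noise.* Let $W$ be the fractional ARIMA$(0,0.4,0)$ process with unit innovation variance, so that $\psi(z)=(1-z)^{-0.4}$. The coefficient of $\log N$ in (25) is approximately $5.73$. The paths of $U^*$ converge to the turnpike, although the turnpike is not cheaply reachable.

*Logarithmic noise.* Every sequence in $(-1,1)$ is the partial autocorrelation sequence of a stationary Gaussian process, and $\Sigma>0$ exactly if the sequence is square summable [13, §§2–3]. For $s\in\{1,2\}$ choose $\alpha_k>0$ with
$$\alpha_k^2=\frac{s}{(k+3)\log^{1+s}(k+3)} .$$
By (24), $d_k\sim h(1)^2(\log k)^{-s}$. For $s=2$ the width is zero. For $s=1$ it is positive and finite: almost every path of $U^*$ stays at bounded distance from the turnpike, but no control converges to it.

*Almost white noise.* Let $0<a<1/2$ and $n_i=2^{8^i}$ for $i\ge1$. Put $\Gamma(0)=1$ and $\Gamma(\pm n_i)=a2^{-i}$, and let all other covariances vanish. The spectral density is continuous with values in $[1-2a,1+2a]$. By Theorem 5 and (23), $D_{n_i}\ge C^{-1}4^{-i}n_i-C$. Since $\log n_i=8^i\log2$, the sequence $D_N$ is not $O(N/\log N)$. Hence $d_k\log k$ is unbounded and $w=\infty$. However small $a$ is, the distance to the turnpike is almost surely unbounded under every admissible control.

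| Disturbance | $V_N-N\ell^s$ | Width $w$ | Sample-path turnpike |
|---|---|---|---|
| white | $O(1)$ | $0$ | yes |
| fractional | $\sim0.16\,h(1)^2\log N$ | $0$ | yes |
| logarithmic, $s=2$ | $\sim h(1)^2N/\log^2N$ | $0$ | yes |
| logarithmic, $s=1$ | $\sim h(1)^2N/\log N$ | $2h(1)^2$ | no |
| almost white | $o(N)$, not $O(N/\log N)$ | $\infty$ | no |

TABLE I. Behavior of the same plant under five disturbances. The value of $h(1)$ depends on the row. Strict dissipativity and the turnpike property in probability hold in all five cases.

## VII. SUMMARY

For stabilizable and detectable linear-quadratic problems with centered stationary Gaussian disturbances, three properties that hold together under white noise come apart. The turnpike property in probability always holds. Almost sure convergence to the turnpike is possible exactly when $d_k\log k\to0$, and cheap reachability holds exactly when $\sum_kd_k<\infty$. For nonsingular innovations and under the rank condition, the last two criteria say that the information which the unobserved past carries about the horizon is $o(N/\log N)$ and bounded, respectively.
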